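# Stochastic timed automata with unknown delay distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In several subclasses of stochastic timed automata, whether a property holds almost surely does not depend on the delay distributions. We ask whether one can decide, for an arbitrary timed automaton, if the distributions matter. We consider the *non-degenerate* families of distributions: a set of possible delays of given length, within a given horizon, must have a probability bounded below independently of the state, and likewise for punctual delays when no others are possible. The usual uniform and exponential families are non-degenerate. For Muller properties and any number of clocks, we show that it is EXPTIME-complete to decide whether the property holds almost surely for every non-degenerate family, whether it does for some such family, and whether the verdict is the same for all of them. Deciding almost-sure fairness under every non-degenerate family is also EXPTIME-complete. The proofs view a run as a transport of mass between the gaps that separate the fractional parts of the clocks. The problem for one fixed family is not addressed.

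## 1. Introduction

### Stochastic timed automata.

A stochastic timed automaton is a timed automaton [AD94] whose delays and edges are drawn at random. Bertrand, Bouyer, Brihaye, Menet, Baier, Größer and Jurdziński [BBB+14] ask whether such an automaton satisfies a given property with probability 1. They reduce this question to a finite graph, the *thick graph*, provided that almost every run is fair. They prove almost-sure fairness for single-clock and for weak reactive automata, under suitable hypotheses on the distributions. They also exhibit a two-clock automaton that is not almost-surely fair, and leave the general problem open.

### Do the distributions matter?

In the cases decided in [BBB+14], the verdict does not depend on the precise distributions. This is presented there as a major advantage of the model, since realistic distributions are hard to obtain. Outside those cases the advantage may be lost, which raises a question that seems not to have been considered:

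> Given an arbitrary timed automaton and a property, can one decide whether the property holds almost surely whatever the delay distributions are?

Some hypothesis on the distributions is needed, since otherwise even a one-clock automaton with a single loop can be made unfair (Example 2.2). The model already requires that sets of possible delays of positive length have positive probability. We ask that this hold uniformly in the state, and call such families *non-degenerate*.

### Overview of the contributions.

We answer the question for all timed automata and all Muller properties, with the distributions ranging over the non-degenerate families.

Our main tool is an exact characterisation. A recurrence objective has positive probability under some non-degenerate family if and only if a finite certificate, called an *arena*, exists (Theorem 4.7). We deduce that the following problems are EXPTIME-complete (Theorem 6.3):

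1. Does the property hold almost surely for every non-degenerate family?
2. Does it hold almost surely for some non-degenerate family?
3. Is the almost-sure verdict the same for all non-degenerate families?
4. Is the automaton almost-surely fair for every non-degenerate family?

There is no restriction on clocks, guards, resets or Zeno behaviours, and no fairness assumption. The answers do not depend on the edge weights.

The fourth problem describes exactly the automata to which the thick-graph method applies under every non-degenerate family. They include all single-clock and all reactive timed automata (Corollary 5.1). The first three problems remain decidable where that method fails.

### Runs as transport of mass.

The fractional parts of the clocks cut a circle of length 1 into *gaps*. Each transition splits at most one gap and merges others. A non-degenerate family can suppress a bounded set of delays only if its length tends to 0. Unfairness therefore amounts to keeping certain gaps almost empty forever.

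Mass can nevertheless pass through an almost empty gap a little at a time. Such a slow transfer may be interrupted by a random move, and the small amount of mass left behind must then be cleared. Arenas record when all this is possible.

### Related work.

The results of [BBB+14] are revisited through decisiveness in [BBBC18]. Undecidability is known for extensions with players [BF09, ABK+16] and with hybrid dynamics [BBR+20]. In these works the distributions are part of the input. For finite chains, Sproston [Spr23] studies qualitative reachability when probabilities range over open intervals.

Gaps are barycentric coordinates in a region, and our relations between gaps are the orbit relations of Puri [Pur00]. Orbit relations also underlie robust controller synthesis under random perturbations [ORS14]. There a controller proposes delays that are then slightly perturbed. Here every long interval of delays keeps a probability bounded below, while short intervals are entirely at the disposal of the family.

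The closest techniques come from the control of random populations [CFO21, GMT24]. The shape of our certificate follows Gimbert, Mascle and Totzke [GMT24]: a safe arena, lucky paths, and groups of stragglers that must not meet. So does the symmetry argument of Lemma A.1. Their theorem concerns finite populations that are controlled with probability 1. We start from an event of positive probability on which real lengths tend to 0 at unrelated rates, and conversely we must build distributions that have no memory. We do not use their theorem. Lemma 6.1 is a variant of the sequential flow problem [CFO21], solved with the flow semigroup of [GMT25], and we include a proof of the form we need.

### Organisation.

Section 2 fixes the model, and Section 3 constructs the gap graph. Section 4 states the characterisation, and Section 5 applies it to two classes of automata. Section 6 gives the algorithms and their complexity. The longer proofs are in the Appendix.

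## 2. Preliminaries

### 2.1. Stochastic timed automata

We use the model of [BBB+14]. A timed automaton $\mathcal A$ has a finite set $L$ of locations, a finite set $X$ of clocks, invariants, and edges with guards and resets. Guards and invariants are conjunctions of constraints $x\sim c$. Constants are written in binary, and we assume that the largest one, $M$, is at least 1.

For a state $s=(\ell,v)$, let $I(s)$ be the set of delays after which some edge can be taken. We fix an initial state $s_0$, of which only the region will matter. We assume that $I(s)\neq\emptyset$ for every reachable $s$, and ignore the states where this fails.

A *family* is a Markov kernel $s\mapsto\mu_s$ such that $\mu_s(I(s))=1$ and:

- if $I(s)$ is infinite, $\mu_s$ is equivalent to the Lebesgue measure $\lambda$ on $I(s)$;
- if $I(s)$ is finite, each of its points has positive mass.

Each edge has a positive weight. From $s$, a delay is drawn according to $\mu_s$, and then an enabled edge is drawn in proportion to its weight. The weights are arbitrary and fixed throughout. We write $\mathbb P^\mu$ for the law of the run from $s_0$.

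An edge of the region automaton is *thick* if its set of delays has the same dimension as $I(s)$. A run is *fair* if it takes infinitely often every thick edge whose source it visits infinitely often.

### 2.2. Non-degenerate families

**Definition 2.1.** A family $\mu$ is *non-degenerate* if:

- **(N1)** for every $\varepsilon>0$ there is $\delta>0$ such that $\mu_s(B)\ge\delta$ for every state $s$ and every Borel set $B\subseteq I(s)\cap[0,1/\varepsilon]$ with $\lambda(B)\ge\varepsilon$;
- **(N2)** there is $\delta_0>0$ such that $\mu_s(\{\tau\})\ge\delta_0$ whenever $I(s)$ is finite and $\tau\in I(s)$.

For a single state, (N1) is the $\varepsilon$–$\delta$ form of absolute continuity, so only the uniformity in $s$ is new. Uniform laws on bounded sets $I(s)$ satisfy it. So do exponential laws with rates in a compact subset of $(0,\infty)$, and location-dependent laws equivalent to $\lambda$, when these are conditioned on $I(s)$. No continuity in $s$ is required.

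**Example 2.2.** Take one clock, a loop guarded by $x<1$ without reset, and an exit guarded by $x\ge1$. From $x<1$, let the family wait beyond 1 with probability $(1-x)/4$, and otherwise draw a uniform delay in $(0,1-x)$. Each loop halves $1-x$ on average, so the exit is taken with probability at most $1/2$. This family violates (N1). ⌟

### 2.3. Properties

A *Muller property* $\varphi$ is a Boolean combination of statements "location $\ell$ is visited infinitely often". Büchi properties are a special case. Reachability reduces to a Büchi property: replace the edges leaving each target location by an unguarded loop.

## 3. Construction of the gap graph

### 3.1. Gaps and cells

Put $d=|X|+1$. A clock $x$ is *active* in a valuation $v$ if $v(x)\le M$. The *marks* of $v$ are the point $0$ and the points $-v(x)\bmod 1$, for $x$ active, on the circle $\mathbb R/\mathbb Z$. Write them as $0=p_0<\dots<p_m<1$, and put $p_{m+1}=1$. The *gaps* of $v$ are the intervals $(p_j,p_{j+1})$. There are at most $d$ of them, and their lengths form a probability vector with positive entries.

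The delays from $v$ are partitioned into *cells*:

- the points $k+p_j$ for $0\le k<M$, and the point $M$;
- the intervals $k+\gamma$, for $0\le k<M$ and $\gamma$ a gap, which we say lie *over* $\gamma$;
- the interval $(M,\infty)$.

There are at most $N_c=2Md+2$ cells. The region of $v$ determines the number of gaps, the clocks on each mark, and the region to which each cell leads. In particular $I(s)$ is a union of cells. A cell is *admissible* if it is contained in $I(s)$ and, when $I(s)$ is infinite, is not a point.

### 3.2. The graph

The *gap graph* has a *waiting vertex* $q$ for each location and region, and a *firing vertex* $(q,J)$ for each admissible cell $J$ of $q$. It has an arc $q\to(q,J)$, and an arc from $(q,J)$ to the resulting waiting vertex for each edge enabled after a delay in $J$. Each arc of the second kind *fires* a thick edge, and every thick edge is fired by some arc. We keep only the part reachable from the region of $s_0$.

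A *configuration* $z$ is a vertex together with a valuation in its region. For a firing vertex, this is the valuation after the delay. We write $\Gamma_u$ for the set of gaps of a vertex $u$, and $g(z)$ for the vector of gap lengths. From now on a *step* follows one arc, so a transition takes two steps. Under every family, the run almost surely follows the gap graph, and every finite path from the initial vertex has positive probability.

For a delay $\tau$, we rotate the circle of $v+\tau$ by $\tau$. Its marks are then obtained from those of $v$ by adding $\tau\bmod1$ and deleting some. A reset only deletes marks. The *transport matrix* of a step $z\to z'$ is
$$K(i,j)=\lambda(i\cap j)/\lambda(i),$$
where $i$ is a gap of $z$ and $j$ is a gap of $z'$. It is stochastic, and $g(z')=g(z)K$. The regions determine which marks are deleted, which gives the following.

**Lemma 3.1.** All steps along an arc $\alpha$ have transport matrices with the same support $R_\alpha$. Every gap of the source has an $R_\alpha$-successor, and every gap of the target has a predecessor. Successors are unique, except possibly for the gap $\gamma$ when $\alpha$ chooses a cell over $\gamma$. If $\gamma$ has two successors, its row is $(f,1-f)$, where $f\in(0,1)$ is the relative position of the delay in the cell.

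We shall use a *reference family* $\nu$. It picks an admissible cell uniformly at random. The delay is then the point itself, a uniform point of the cell, or $M$ plus an exponential variable of rate 1, according to the type of the cell. Thus $\nu_s$ has density at least $e^{-\tau}/N_c$ on $I(s)$, or atoms of mass at least $1/N_c$. So $\nu$ is non-degenerate. Under $\nu$ the vertices form a finite Markov chain, and almost every run is fair.

### 3.3. Objectives

An *objective* $\Omega=(C;D_1,\dots,D_r)$ consists of a set $C$ of arcs and $r\ge1$ sets of vertices. A run satisfies it if it eventually uses only arcs of $C$ and visits every $D_j$ infinitely often. We need two instances.

- For a non-empty set $Z\subseteq L$, the objective $\Omega_Z$ says that $Z$ is the set of locations visited infinitely often. Here $C$ consists of the arcs between vertices with locations in $Z$, and there is one set $D_\ell$ for each $\ell\in Z$.
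- For a thick edge $f$, the objective $\Omega_f$ has as $C$ all arcs that do not fire $f$, and $D_1=\{\mathrm{source}(f)\}$. A run in the gap graph is unfair exactly when it satisfies some $\Omega_f$.

## 4. When can the distributions realise an objective?

We fix an objective $\Omega=(C;D_1,\dots,D_r)$.

### 4.1. Colourings, plans and arenas

A *colouring* of a vertex $u$ is a map $\kappa:\Gamma_u\to\{0,1,\dots,d,\infty\}$ that takes the value $\infty$ at least once. Gaps of colour $\infty$ form the *bulk*, gaps of colour $0$ are *empty*, and the other gaps are *passengers*. Informally, bulk gaps may be long, each passenger colour carries a small mass, and empty gaps carry a negligible one.

An arc leaving $u$ is *forced* in $\kappa$ unless it chooses a cell over a gap outside the bulk. In particular, all arcs leaving a firing vertex are forced.

Order the colours by $0<l<\infty$ for $1\le l\le d$, with distinct passenger colours incomparable. For a forced arc $\beta$, the colouring $\kappa\beta$ gives each gap the join of the colours of its $R_\beta$-predecessors. Thus a gap that receives two different passenger colours becomes bulk.

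If $\kappa$ has no passenger, its *flooding* $\kappa^+$ gives colour 1 to all its empty gaps.

**Definition 4.1 (Plan).** Let $\mathfrak A$ be a set of colourings, let $\kappa$ be a colouring of $u_0$, and let $\eta>0$. Let $k$ be the least passenger colour not used by $\kappa$, and call the other passenger colours *old*.

An *$\eta$-plan for $\kappa$ in $\mathfrak A$* consists of a path $u_0\xrightarrow{\alpha_0}\cdots\xrightarrow{\alpha_{T-1}}u_T$ with $T\ge0$ and arcs in $C$, and of colourings $\kappa_t\in\mathfrak A$ of $u_t$ for $0\le t\le T$. Put $R_t=R_{\alpha_t}$, $\kappa_{-1}=\kappa$, and let $R_{-1}$ be the identity. We require:

- **(P1)** For $-1\le t<T$, every gap with an old colour $l$ in $\kappa_t$ has an $R_t$-successor of colour $l$ in $\kappa_{t+1}$. When $t+1=T$, a successor of colour $\infty$ is also allowed.
- **(P2)** For each bulk gap $i$ of $\kappa$ there is a random *track* $i=i_0\,R_0\,i_1\cdots R_{T-1}\,i_T$ with $\kappa_t(i_t)\in\{k,\infty\}$ for all $t$, and $\kappa_T(i_T)=\infty$. For each $t$, the expected number of these tracks with $\kappa_t(i_t)=k$ is at most $\eta$.
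- **(P3)** If $\kappa$ has passengers, then $\kappa_T$ has fewer passengers. Otherwise $T\ge1$, the path meets every $D_j$, and $\kappa_T$ has no passenger.

Condition (P2) allows the bulk to cross short gaps a little at a time, under the fresh colour $k$.

**Definition 4.2 (Arena).** An *arena* for $\Omega$ is a non-empty set $\mathfrak A$ of colourings such that, for every $\kappa\in\mathfrak A$:

- **(A1)** every arc $\beta$ forced in $\kappa$ belongs to $C$, and $\kappa\beta\in\mathfrak A$;
- **(A2)** if $\kappa$ has no passenger, then $\kappa^+\in\mathfrak A$;
- **(A3)** for every $\eta>0$, there is an $\eta$-plan for $\kappa$ in $\mathfrak A$.

By (P3), following at most $d$ successive plans leads from any colouring of an arena to one without passengers.

**Example 4.3.** The unfair automaton of [BBB+14] contains the loop
$$\ell_0\xrightarrow{1<y<2}\ell_3\xrightarrow{y=2,\ y:=0}\ell_4\xrightarrow{x>2,\ x:=0}\ell_0,$$
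with invariant $y<1$ in $\ell_4$, and an exit from $\ell_0$ guarded by $y<1$. In $\ell_0$, with $x=0<y<1$, the exit is available only over the gap $\gamma$ of length $1-y$.

Follow the loop through the cell over the other gap. Then $\gamma$ receives no mass from elsewhere, and the delay in $\ell_4$ merges a part of $\gamma$ into the other gap. The colourings along this loop in which $\gamma$ is the only gap outside the bulk form an arena for avoiding the exit. Indeed, the exit is never forced, and a passenger in $\gamma$ can join the bulk in $\ell_4$. ⌟

**Lemma 4.4.** Suppose that an arena contains a colouring of $u$ in which all gaps are bulk. Then every arc reachable from $u$ is in $C$, and every bottom strongly connected component (BSCC) reachable from $u$ meets every $D_j$.

*Proof.* Every arc is forced in such a colouring, and its image is again all bulk by Lemma 3.1. So (A1) gives the first claim. For the second, apply (A3) at a vertex of the BSCC. ∎

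### 4.2. The characterisation

**Proposition 4.5.** If $\mathbb P^\mu(\Omega)>0$ for some non-degenerate $\mu$, then $\Omega$ has an arena.

The proof, in Appendix A, follows random tokens carried by the transport matrices. The arena consists of the colourings that describe configurations from which success is nearly certain and passengers of different colours rarely meet.

**Proposition 4.6.** Suppose that $\Omega$ has an arena.

1. Some non-degenerate family gives $\Omega$ positive probability from $s_0$.
2. If all the sets $D_j$ lie in one BSCC $B$, then for every initial law on the configurations of $B$, some non-degenerate family gives $\Omega$ probability 1.

The proof, in Appendix B, follows plans of increasing precision. A family has no memory, so the current precision must be read from the gap lengths themselves.

Together the two propositions give our characterisation.

**Theorem 4.7.** An objective has positive probability under some non-degenerate family if and only if it has an arena.

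## 5. Application to two classes of timed automata

A timed automaton is *reactive* if $I(s)=\mathbb R_+$ for all $s$. The fairness theorems of [BBB+14] for single-clock and reactive automata each have their own hypotheses on the distributions. Theorem 4.7 gives both conclusions under our single hypothesis.

**Corollary 5.1.** Single-clock and reactive timed automata are almost-surely fair under every non-degenerate family.

*Proof.* Suppose that some $\Omega_f$ has an arena. By Lemma 4.4, no colouring in it is all bulk, so none of its vertices has a single gap. In a reactive automaton the cell $(M,\infty)$ is always forced and leads to a single gap, a contradiction.

With one clock $x$, the clock is therefore active and non-integral at every vertex of the arena. In particular, plans and forced arcs never reset it. The colourings where $\lfloor x\rfloor$ is maximal then form an arena in which all delays stay within one unit interval.

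Such a delay maps the gap $\gamma$ of length $x-\lfloor x\rfloor$ into the corresponding new gap. Flood a colouring and follow plans until no passenger remains. Then $\gamma$ is bulk, and it stays bulk along further $\eta$-plans with $\eta<1$.

These plans leave $\mathrm{source}(f)$ through some cell $J$. If $f$ is fired in the current region, it can be fired after $J$. Otherwise $f$ can be fired after a cell that is a point, is unbounded, or lies over $\gamma$, and this cell is forced. In both cases (A1) puts an arc firing $f$ into $C$, a contradiction. ∎

## 6. Decidability and complexity results

To test (A3), we use the following flow problem. Let $H$ be a finite directed multigraph in which each edge $x$ carries two relations $U_x\subseteq V_x$ on $\{1,\dots,d\}$. A *track* along a path $x_1\cdots x_T$ is a sequence $i_0,\dots,i_T$ with $(i_{t-1},i_t)\in V_{x_t}$ for all $t$. It is *narrow* at step $t$ if $(i_{t-1},i_t)\notin U_{x_t}$.

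**Lemma 6.1.** Given distinct nodes $h_0,h_1$ and a non-empty set $F\subseteq\{1,\dots,d\}$, the following can be decided in time $|H|^{O(1)}2^{O(d^2)}$: for every $\eta>0$, there is a path from $h_0$ to $h_1$ along which each $i\in F$ starts a random track that is narrow at each step with probability at most $\eta$.

The proof is in Appendix C.

**Lemma 6.2.** Whether an objective has an arena can be decided in time exponential in $|\mathcal A|+r$.

*Proof.* The gap graph has exponential size, and each vertex has at most $(d+2)^d$ colourings. Conditions (A1)–(A3) are monotone in $\mathfrak A$. We therefore start with all colourings and delete offending ones until none remains. An arena exists exactly when the result is non-empty.

To test (A3) for $\kappa$, let the nodes of $H$ be a source, a sink, and the pairs consisting of a colouring in $\mathfrak A$ and the set of indices $j$ for which $D_j$ has been met. The edges are the steps $\kappa_t\to\kappa_{t+1}$ allowed by (P1). Steps with $t=-1$ leave the source, and final steps satisfying (P3) enter the sink.

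For such a step, $U$ is $R_t$ restricted to targets of colour $\infty$. The relation $V$ is $R_t$ restricted to targets of colour $k$ or $\infty$, except that $V=U$ for final steps. Let $F$ be the bulk of $\kappa$. Up to a factor $d$ in $\eta$, condition (P2) is then the condition of Lemma 6.1. ∎

**Theorem 6.3.** Given a timed automaton $\mathcal A$, an initial region and a Muller property $\varphi$, each of the following problems is EXPTIME-complete.

1. Is $\mathbb P^\mu(\varphi)=1$ for every non-degenerate $\mu$?
2. Is $\mathbb P^\mu(\varphi)=1$ for some non-degenerate $\mu$?
3. Is the truth of $\mathbb P^\mu(\varphi)=1$ the same for all non-degenerate $\mu$?
4. Is $\mathcal A$ almost-surely fair for every non-degenerate $\mu$?

The answers do not depend on the weights. Problem 1 is already hard for reachability.

*Proof.* By Theorem 4.7, Problem 1 has a negative answer exactly when $\Omega_Z$ has an arena for some $Z$ violating $\varphi$. Problem 4 has a negative answer exactly when some $\Omega_f$ has an arena.

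For a BSCC $B$, let $\Omega_{Z,B}$ be $\Omega_Z$ with each $D_\ell$ replaced by $D_\ell\cap B$. We claim that Problem 2 has a positive answer exactly when, for every BSCC $B$, some $\Omega_{Z,B}$ with $Z$ satisfying $\varphi$ has an arena.

The condition is necessary by Proposition 4.5, because each BSCC is reached with positive probability. Conversely, use $\nu$ outside the BSCCs, so that one of them is reached almost surely. Inside each BSCC, use the family given by Proposition 4.6(2) for the law of the entry configuration. Different BSCCs have disjoint sets of states, so this defines a non-degenerate family.

Problem 3 has a positive answer exactly when Problem 1 has a positive answer or Problem 2 has a negative one.

In each case there are exponentially many objectives, with $r\le|L|$, so Lemma 6.2 gives the upper bound. Arenas do not involve the weights. The lower bounds are proved in Appendix D. ∎

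**Remark 6.4.** The proof of Proposition 4.5 also works for distributions that depend on the whole history, with configurations replaced by finite runs. Allowing such non-degenerate families therefore changes none of the four answers. These families are in bijection with those of the product with a deterministic complete timed automaton. For history-dependent families, the upper bounds thus extend to the deterministic Muller timed specifications of [BBB+14].

## 7. Conclusion

For Muller properties and non-degenerate families, one can decide for every timed automaton whether the almost-sure verdict depends on the distributions. One can also decide whether almost-sure fairness holds under all of these families. Neither algorithm needs any quantitative information about the distributions.

Two questions remain. Our construction may give very small probabilities to short intervals, so it does not settle the case of families whose densities are bounded below. And for specifications that need memory, such as LTL formulas, a state-dependent family cannot observe that memory. The product construction then gives only a sufficient condition for Problem 1.

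## References

- [ABK+16] S. Akshay, P. Bouyer, S. N. Krishna, L. Manasa, A. Trivedi. Stochastic timed games revisited. MFCS 2016. arXiv:1607.05671.
- [AD94] R. Alur, D. L. Dill. A theory of timed automata. *Theoret. Comput. Sci.* 126, 1994.
- [BBB+14] N. Bertrand, P. Bouyer, T. Brihaye, Q. Menet, C. Baier, M. Größer, M. Jurdziński. Stochastic timed automata. *Log. Methods Comput. Sci.* 10(4:6), 2014.
- [BBBC18] N. Bertrand, P. Bouyer, T. Brihaye, P. Carlier. When are stochastic transition systems tameable? *J. Log. Algebr. Methods Program.* 99, 2018.
- [BBR+20] P. Bouyer, T. Brihaye, M. Randour, C. Rivière, P. Vandenhove. Decisiveness of stochastic systems and its application to hybrid models. arXiv:2009.13152, 2020.
- [BF09] P. Bouyer, V. Forejt. Reachability in stochastic timed games. ICALP 2009.
- [CFO21] T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. *Log. Methods Comput. Sci.* 17(4), 2021.
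- [CKS81] A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.
- [GMT24] H. Gimbert, C. Mascle, P. Totzke. Optimally controlling a random population. arXiv:2411.15181.
- [GMT25] H. Gimbert, C. Mascle, P. Totzke. Optimal sequential flows. arXiv:2511.13806.
- [ORS14] Y. Oualhadj, P.-A. Reynier, O. Sankur. Probabilistic robust timed games. CONCUR 2014.
- [Pur00] A. Puri. Dynamical properties of timed automata. *Discrete Event Dyn. Syst.* 10, 2000.
- [Sim90] I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.* 72, 1990.
- [Spr23] J. Sproston. Qualitative reachability for open interval Markov chains. *PeerJ Comput. Sci.* 9:e1489, 2023.

## Appendix A. Details for Proposition 4.5

Fix a non-degenerate $\mu$ with $\mathbb P^\mu(\Omega)>0$. Let $Z_0,Z_1,\dots$ be the configurations of the run, and let $\mathbb P_z$ be its law from $z$. A gap is *$\theta$-heavy* if its length is at least $\theta$, and *$\theta$-light* otherwise.

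For every run there is $\vartheta>0$ such that the total length of the $\vartheta$-light gaps has limit inferior 0. To see this, take a subsequence on which the vertex is constant and $g(Z_t)$ converges, and choose $\vartheta$ below every positive coordinate of the limit.

Let $G$ be the event that all arcs are in $C$, every $D_j$ is visited infinitely often, and this limit inferior is 0. For a suitable fixed $\vartheta$ and $t_0$, the suffix from time $t_0$ lies in $G$ with positive probability. Lévy's 0–1 law then gives
$$\sup_z\mathbb P_z(G)=1.\tag{1}$$
Every suffix of a run in $G$ is again in $G$.

### A.1. Tokens

Given the run, a *token* $a$ is a Markov chain $a_0,a_1,\dots$ on gaps whose transition matrices are the transport matrices of the run. Distinct tokens are independent given the run. The configuration and the token positions together form a Markov chain. We write $\tau_a(\theta)$ for the first time at which $a$ is in a $\theta$-heavy gap.

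The length vector is carried by the same matrices. Hence, given the run:

> **(D)** A token that is in a $c$-heavy gap at some time is, at any given later time, in a given set of gaps with probability at most their total length divided by $c$. In particular, it is then in a $\theta$-light gap with probability at most $d\theta/c$.

It follows that on $G$ every token almost surely reaches a $\vartheta$-heavy gap.

**Lemma A.1.** Let $a,b$ be distinct tokens, with $b$ starting in a $c$-heavy gap. The probability that they share a gap at some time before $\tau_a(\theta)$ is at most $2d\theta/c$.

*Proof.* Fix the run and a horizon $h$, and put $\tau=\min(\tau_a(\theta),h)$. Let $S$ be the first meeting time, and let $F=\{S<\tau\}$. Let $\sigma_a$ and $\sigma_b$ be the first times from $S$ on at which $a$ and $b$ are in a $\theta$-heavy gap, truncated at $h$.

The event $F$ is determined at time $S$, after which the two tokens are independent and identically distributed. So
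$$\mathbb P(F)\le2\,\mathbb P(F\cap\{\sigma_b\ge\sigma_a\}).$$
On the last event $\sigma_a=\tau$, and $b$ is in a $\theta$-light gap at time $\tau-1$. As $\tau$ is independent of $b$, (D) bounds its probability by $d\theta/c$. Let $h\to\infty$. ∎

Start two tokens in gaps $i,j$ of $z$. Let $\mathrm{col}_\theta(z,i,j)$ be the probability that they share a gap at some time $t$, both having been in $\theta$-light gaps at all times $0,\dots,t$. This quantity is non-decreasing in $\theta$. It is 0 if $i$ or $j$ is $\theta$-heavy, and it is 1 if $i=j$ is $\theta$-light.

### A.2. Viable colourings

A *gauge* is a non-increasing sequence $\boldsymbol\theta=(\theta_m)_{m\ge1}$ of positive numbers. A configuration $z$ on the vertex of $\kappa$ is a *$(c,\boldsymbol\theta,n)$-witness* of $\kappa$ if:

- **(W1)** all bulk gaps are $c$-heavy;
- **(W2)** $\mathbb P_z(G^c)<1/n$;
- **(W3)** $\mathrm{col}_{\theta_m}(z,i,j)<1/m$ for all $m\le n$ and all passengers $i,j$ of different colours.

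A colouring is *viable* if, for some $c>0$ and some gauge, it has witnesses for all $n$. We shall prove that the viable colourings form an arena. Two observations will be used.

**(O1)** For each $c$ and $\boldsymbol\theta$ there is $n(c,\boldsymbol\theta)\ge1$ such that every colouring with a $(c,\boldsymbol\theta,n)$-witness for some $n\ge n(c,\boldsymbol\theta)$ is viable. This holds because there are finitely many colourings, and a witness for $n$ is also a witness for all smaller values.

**(O2)** Let $\kappa$ be viable with constant $c_0$, and let $\zeta_1,\zeta_2,\dots$ be positive numbers. Then every sufficiently small gauge $\boldsymbol\theta$ has the following property. For all $n$ and $\zeta>0$, some $z$ has $c_0$-heavy bulk, satisfies $\mathbb P_z(G^c)<\zeta$, and satisfies $\mathrm{col}_{\theta_m}(z,i,j)<\zeta_m$ for all $m\le n$ and all passengers $i,j$ of different colours. Indeed, it suffices that $\theta_m$ be at most the term of index $\lceil1/\zeta_m\rceil$ of the original gauge.

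Viable colourings exist. By (1), there are configurations with $\mathbb P_z(G)\to1$ that share their vertex and their longest gap. Make this gap bulk and all others empty.

Condition (A2) holds because (W3) is void when there is only one passenger colour.

**Lemma A.2.** The viable colourings satisfy (A1).

*Proof.* Let $\kappa$ be viable with constant $c_0$, and let $\beta$ be forced in $\kappa$. Let $F$ be the event that the first step follows $\beta$ and every successor of a bulk gap is $(c_0/3)$-heavy.

By non-degeneracy there is $p>0$ such that $\mathbb P_z(F)\ge p$ whenever the bulk of $z$ is $c_0$-heavy. For a cell over a bulk gap, apply (N1) to its middle third. For the unbounded cell, apply (N1) to $(M,M+1)$. For a point, use (N2), and for a firing vertex, use the weights.

Apply (O2) with $\zeta_m=p2^{-m}/(2md^2)$ and $\zeta=p/(2n)$. Since $\mathbb P_z(G^c)<p$, the events $F$ and $G$ intersect, so $\beta\in C$.

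Each passenger $i$ has a unique $R_\beta$-successor $i'$, which is at least as long as $i$. The Markov property therefore gives
$$\mathbb E_z\big[\mathbf 1_F\,\mathrm{col}_\theta(Z_1,i',j')\big]\le\mathrm{col}_\theta(z,i,j).$$
By Markov's inequality, the probability that $F$ holds and $\mathrm{col}_{\theta_m}(Z_1,i',j')\ge1/m$ for some $m\le n$ and some $i,j$ of different colours is at most $p/2$. The probability that $\mathbb P_{Z_1}(G^c)\ge1/n$ is less than $p/2$. So some outcome in $F$ avoids both events. Let $z'$ be its value of $Z_1$.

If passengers of different colours have the same successor, that gap is $\theta_1$-heavy in $z'$, since otherwise $\mathrm{col}_{\theta_1}$ would be 1. Hence $z'$ is a $(\min(c_0/3,\theta_1),\boldsymbol\theta,n)$-witness of $\kappa\beta$. The constant and the gauge do not depend on $n$, so $\kappa\beta$ is viable. ∎

**Lemma A.3.** The viable colourings satisfy (A3).

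*Proof.* Let $\kappa$ be viable with constant $c_0$, and let $0<\eta\le1$.

*Parameters.* Put
$$\varepsilon=\frac1{10d^2},\qquad c=\frac{\varepsilon\eta c_0}{2d^2},\qquad\zeta_m=\frac{\varepsilon2^{-m}}m.$$
Choose a gauge as in (O2) with $\theta_m\le\min\big(c,\vartheta,c_0\zeta_m/(2d)\big)$. Define a second gauge by $\theta'_m=\varepsilon2^{-m}\theta_m/d$. Then put, in this order,
$$m^*=n(c,\boldsymbol\theta),\qquad\theta^*=\theta_{m^*},\qquad n^*=\max\big(m^*,n(\theta^*,\boldsymbol\theta')\big).$$
Take $z$ from (O2) with $n=n^*$ and $\zeta=\varepsilon/n^*$.

Start the run in $z$. Place one token in each passenger gap, with the colour of that gap, and one token in each bulk gap. If there are passengers, let $T$ be the minimum of $\tau_a(\theta^*)$ over the passenger tokens $a$. Otherwise let $T$ be the first time $t\ge1$ by which every $D_j$ has been met. On $G$, the time $T$ is almost surely finite.

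*Bad events.* The first three events involve only the run and the passenger tokens.

- **(B1)** The run is not in $G$, or $\mathbb P_{Z_t}(G^c)\ge1/n^*$ for some $t$.
- **(B2)** For some passenger tokens $a,a'$ of different colours, some $m\le n^*$ and some $t<\min(\tau_a(\theta_m),\tau_{a'}(\theta_m))$, we have $\mathrm{col}_{\theta_m}(Z_t,a_t,a'_t)\ge1/m$.
- **(B3)** For some passenger tokens $a\ne a''$ and some $m$, we have $\tau_a(\theta_m)\le\tau_{a''}(\theta^*)<\infty$, and $a$ is in a $\theta'_m$-light gap at time $\tau_{a''}(\theta^*)$.

Apply the strong Markov property at the first offending time. This bounds the probability of (B1) by $2\varepsilon$, and that of (B2) by $d^2\sum_m m\zeta_m=d^2\varepsilon$. For (B3), condition on the run and on $a''$, and apply (D) from time $\tau_a(\theta_m)$. This gives the bound $d^2\sum_m d\theta'_m/\theta_m=d^2\varepsilon$.

For each bulk token $b$ we consider two more events.

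- **(B4)** For some passenger token $a$, some $m\le m^*$ and some $t<\tau_a(\theta_m)$, we have $\mathrm{col}_{\theta_m}(Z_t,a_t,b_t)\ge1/m$.
- **(B5)** $T$ is finite and $b$ is in a $c$-light gap at time $T$.

By the strong Markov property and Lemma A.1, (B4) has probability at most $d\sum_m m\cdot2d\theta_m/c_0\le d\varepsilon$. Given the run, $T$ is independent of $b$, so (D) bounds the probability of (B5) by $dc/c_0\le\varepsilon$.

Now
$$2\varepsilon+2d^2\varepsilon+2d(d+1)\varepsilon\le8d^2\varepsilon<1.$$
By Markov's inequality we can therefore fix a run and trajectories of the passenger tokens such that $T<\infty$, none of (B1)–(B3) occurs, and each bulk token avoids (B4) and (B5) with conditional probability at least $1/2$. The path of our plan is this run up to time $T$. Its arcs are in $C$.

*The colourings before time $T$.* For $t<T$, define $\kappa_t$ as follows.

- The $c$-heavy gaps are bulk.
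- A gap holding a passenger token has the colour of that token.
- Any other gap $j$ has colour $k$ if $\mathrm{col}_{\theta_m}(Z_t,a_t,j)<1/m$ for all passenger tokens $a$ and all $m\le m^*$. Otherwise it is empty.

This is well defined. Passenger tokens are in $\theta^*$-light gaps, which are $c$-light, and (B2) with $m=m^*$ excludes two colours in one gap. The bulk is non-empty because $c\le1/d$.

For $m\le m^*$ we have $t<\tau_a(\theta^*)\le\tau_a(\theta_m)$ for every passenger token $a$. As (B1) and (B2) do not occur, $Z_t$ is a $(c,\boldsymbol\theta,m^*)$-witness of $\kappa_t$. By (O1), $\kappa_t$ is viable.

*The last colouring.* In $\kappa_T$, the $\theta^*$-heavy gaps are bulk, the other gaps holding a passenger token have its colour, and the rest are empty. Again (B2) excludes two colours in one gap.

Let $a,a'$ be passenger tokens of different colours outside this bulk, and let $m\le n^*$. There are two cases.

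- If both have been in $\theta_m$-light gaps up to and including time $T$, then $\mathrm{col}_{\theta'_m}(Z_T,a_T,a'_T)\le\mathrm{col}_{\theta_m}(Z_T,a_T,a'_T)<1/m$, because (B2) does not occur.
- Otherwise, say $\tau_a(\theta_m)\le T$. We have $T=\tau_{a''}(\theta^*)$ for a token $a''\neq a$. As (B3) does not occur, $a_T$ is $\theta'_m$-heavy, so $\mathrm{col}_{\theta'_m}(Z_T,a_T,a'_T)=0$.

Thus $Z_T$ is a $(\theta^*,\boldsymbol\theta',n^*)$-witness of $\kappa_T$, which is viable by (O1).

*The plan conditions.* The trajectories of the passenger tokens give (P1), and the choice of $T$ gives (P3).

For (P2), take as tracks the bulk tokens conditioned on avoiding (B4) and (B5). Avoiding (B4) keeps a track in colours $k$ and $\infty$ before time $T$. Avoiding (B5) puts it in the bulk at time $T$, because $\theta^*\le c$. Gaps of colour $k$ are $c$-light, and the conditioning at most doubles probabilities. By (D), the expected number of tracks in colour $k$ at any time is at most $2d^2c/c_0\le\eta$. ∎

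This proves Proposition 4.5.

## Appendix B. Details for Proposition 4.6

Let $\mathfrak A$ be an arena. In case 2 of the proposition, keep only its colourings of vertices of $B$. They still form an arena: $B$ is closed under successors, and some plan meets $D_1\subseteq B$.

If $\mathfrak A$ contains an all-bulk colouring, Lemma 4.4 shows that $\nu$ is a suitable family. We assume from now on that it contains none.

### B.1. A policy of fixed precision

Fix $0<\eta\le1$. Let $Y_\kappa$ be the set of probability vectors that vanish on the empty gaps of $\kappa$ and give mass at most $\eta$ to each passenger colour. Let $\mathcal K_\eta$ be the set of configurations $z$ such that $g(z)$ is at $\ell^1$-distance less than $\eta$ from $Y_\kappa$, for some colouring $\kappa\in\mathfrak A$ of the vertex of $z$.

For such $z$ and $\kappa$, the gaps outside the bulk have total length less than $d\eta$. The sets $\mathcal K_\eta$ decrease with $\eta$. The set $\mathcal K_1$ contains all configurations on the vertex of any flooded colouring in $\mathfrak A$.

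Fix an $\eta$-plan for each $\kappa\in\mathfrak A$. We associate with it stochastic matrices $K_t$ supported in $R_t$.

- From a gap visited by the tracks at time $t$, the matrix $K_t$ distributes mass in proportion to the expected numbers of tracks using each successor.
- From a gap with an old colour, it sends all mass to the successor given by (P1).
- From any other gap, it uses any successor.

The product $K_0\cdots K_{t-1}$ carries the indicator of the bulk of $\kappa$ to the expected occupation vector of the tracks at time $t$. So (P1) and (P2) give
$$Y_\kappa K_0\cdots K_{t-1}\subseteq Y_{\kappa_t}\qquad(0\le t\le T).\tag{2}$$
If $\beta$ is forced in $\kappa$ and $K$ is a stochastic matrix supported in $R_\beta$, the definition of $\kappa\beta$ gives
$$Y_\kappa K\subseteq Y_{\kappa\beta}.\tag{3}$$

A *pointer* is a pair $(\kappa,t)$ with $t$ less than the length of the plan of $\kappa$. Its *error* at a configuration $z$ on $u_t$ is the distance from $g(z)$ to $Y_\kappa K_0\cdots K_{t-1}$. It is *valid* if its error is less than $\eta$.

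There are finitely many pointers, and every $z\in\mathcal K_\eta$ has a valid one. Indeed, if the plan of $\kappa$ has length 0, we pass by (2) to its last colouring, which has fewer passengers, and repeat.

We define a delay distribution $\sigma^\eta_z$ for each waiting configuration $z\in\mathcal K_\eta$. Draw a valid pointer $(\kappa,t)$ uniformly, let $\xi$ be its error, and toss a fair coin.

- On heads, if some arc is forced in $\kappa_t$, draw the delay from $\nu_z$ conditioned on the cells of the forced arcs.
- Otherwise *follow* the pointer. Draw $m\ge1$ with probability $2^{-m}$. Draw the delay from $\nu_z$ conditioned on those delays in the cell of $\alpha_t$ whose transport matrix $K$ satisfies
$$\|g(z)K-g(z)K_t\|_1<2^{-m}(\eta-\xi).$$
By Lemma 3.1 this set has positive $\nu_z$-measure.

**Lemma B.1.** Start in $\mathcal K_\eta$ and use $\sigma^\eta$.

1. The run stays in $\mathcal K_\eta$ and uses only arcs of $C$.
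2. For every $\eta'>0$ there are $N$ and $p>0$, independent of the starting configuration, such that with probability at least $p$ the run meets every $D_j$ and $\mathcal K_{\eta'}$ within $N$ steps.

*Proof.* Stochastic matrices do not increase $\ell^1$-distances. A forced step therefore stays in $\mathcal K_\eta$ by (2), (3) and (A1). This covers all steps from firing vertices. A step that follows a pointer increases the error by less than $2^{-m}(\eta-\xi)$, so it stays in $\mathcal K_\eta$ by (2). All these arcs are in $C$.

For the second claim, fix $m$. At each step, a prescribed valid pointer is followed with this value of $m$ with probability bounded below. At a firing vertex, following it just means that the weights select $\alpha_t$. So any bounded sequence of plans is followed with probability bounded below.

Finish the current plan, and follow plans until no passenger remains. Follow one more plan, which meets every $D_j$ and ends in a colouring $\kappa'$ without passengers. The error is still less than $\eta$, so the empty gaps of $\kappa'$ have total length less than $\eta$. Hence the current length vector belongs to $Y_{\kappa'^+}$, *with error 0*.

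Starting from $\kappa'^+$, follow at most $d$ further plans to a colouring $\kappa''$ without passengers. If $T_{\max}$ is the greatest length of a plan, the error is now at most $dT_{\max}2^{-m}$. This is less than $\eta'$ for large $m$. As $Y_{\kappa''}$ does not depend on $\eta$, the run is in $\mathcal K_{\eta'}$. ∎

In particular, under $\sigma^\eta$ every $D_j$ is visited almost surely, and the expected time to reach $\mathcal K_{\eta'}$ is bounded uniformly over $\mathcal K_\eta$.

### B.2. The family

We shall choose $1=\eta_1>\eta_2>\cdots$ tending to 0, and numbers $0<\rho_n\le1/2$. The *stage* of a configuration is the largest $n$ such that it lies in $\mathcal K_{\eta_n}$, or 0 if there is none. It is finite, because every configuration in $\mathcal K_\eta$ has a gap shorter than $d\eta$. Put
$$\mu_s=\begin{cases}\nu_s&\text{at stage }0,\\(1-\rho_n)\,\sigma^{\eta_n}_s+\rho_n\nu_s&\text{at stage }n\ge1.\end{cases}$$
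We call a use of the term $\rho_n\nu_s$ a *slip*. Each $\mu_s$ is equivalent to $\nu_s$, so $\mu$ is a family.

*The family is non-degenerate.* If $I(s)$ is finite, all arcs are forced, so $\mu_s\ge\nu_s/4$. This gives (N2).

For (N1), let $B'\subseteq I(s)\cap[0,1/\varepsilon]$ have measure at least $\varepsilon$. At stage $n\ge1$, whichever pointer is drawn, the cells that are not forced have total length less than $Md\eta_n$. If $Md\eta_n\le\varepsilon/2$, then
$$\mu_s(B')\ge\frac14\cdot\frac{e^{-1/\varepsilon}}{N_c}\cdot\frac\varepsilon2.$$
Only finitely many stages remain, and on them $\mu_s$ dominates a fixed positive multiple of $\nu_s$.

*Choice of the parameters.* Let $S_n$ be the first time in $\mathcal K_{\eta_n}$. The law of the run up to $S_n$ depends only on $\eta_1,\dots,\eta_n$ and $\rho_1,\dots,\rho_{n-1}$. Since $\mathcal K_1$ contains all configurations on a reachable vertex, $S_1$ is finite with positive probability.

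Suppose that these parameters have been chosen and that $S_n$ is finite with positive probability. Continue the run from time $S_n$ with $\sigma^{\eta_n}$. Almost surely it meets every $D_j$ within a finite time, and all gap lengths up to that time are positive.

Choose $\eta_{n+1}\le\eta_n/2$ so small that, with conditional probability at least $1-4^{-n}$, all these lengths are at least $d\eta_{n+1}$. In that case every $D_j$ is met strictly before $\mathcal K_{\eta_{n+1}}$ is entered.

Next choose $\rho_n$ so small that, from every configuration of stage $n$, a slip occurs before $\mathcal K_{\eta_{n+1}}$ is entered with probability at most $4^{-n}$. This is possible because the expected entrance time under $\sigma^{\eta_n}$ is uniformly bounded.

Call stage $n$ *clean* if $S_n<S_{n+1}<\infty$ and, during $[S_n,S_{n+1})$, there is no slip and every $D_j$ is met. By construction,
$$\mathbb P(S_n<\infty\text{ and stage }n\text{ is not clean})\le2\cdot4^{-n}\,\mathbb P(S_n<\infty).\tag{4}$$
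In particular $S_{n+1}$ is finite with positive probability, and the induction continues.

*Conclusion.* If all stages from some point on are clean, the run satisfies $\Omega$ by Lemma B.1. Summing (4) gives
$$\mathbb P^\mu(\Omega)\ge\tfrac13\,\mathbb P(S_1<\infty)>0.$$
This proves case 1.

In case 2, the set $\mathcal K_1$ is reached almost surely from every configuration of $B$, because $\nu$ is used outside it. From any configuration of $\mathcal K_1$, the run reaches $\mathcal K_{\eta_n}$ without a slip with probability at least $1-\sum_{j\ge1}4^{-j}=2/3$. So $\mathcal K_{\eta_n}$ is reached with probability at least $2/3$ from every configuration of $B$. By Lévy's 0–1 law it is reached almost surely.

Thus all the times $S_n$ are almost surely finite. By (4) and the Borel–Cantelli lemma, almost surely all but finitely many stages are clean. ∎

## Appendix C. Details for Lemma 6.1

We use the flow semigroup of [GMT25], written with pairs of relations. Consider the tuples $(h,U,V,h')$ with $U\subseteq V$, together with a zero. Put
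$$(h,U,V,h')\,(h',U',V',h'')=(h,UU',VV',h''),$$
and let all other products be zero. For an idempotent $e=(h,U,V,h)$, put
$$e^\sharp=(h,UVU,V,h),$$
and put $0^\sharp=0$.

The element $e^\sharp$ is idempotent, and $ee^\sharp=e^\sharp e=e^\sharp$. In a finite semigroup, two comparable idempotents in the same $\mathcal J$-class are equal. So either $e^\sharp=e$, or $e^\sharp$ is strictly $\mathcal J$-below $e$.

Let $\mathfrak S$ be the closure of the edges of $H$ under product and $\sharp$. It has at most $|H|^23^{d^2}+1$ elements and can be computed by saturation. We claim that the answer is positive exactly when $\mathfrak S$ contains some $(h_0,U,V,h_1)$ with $F$ included in the domain of $U$.

*The condition is sufficient.* We show by induction that for every $(h,U,V,h')\in\mathfrak S$ and every $\eta>0$ there is a path from $h$ to $h'$ with two properties:

- every pair in $V$ is joined by a track;
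- every pair in $U$ is joined by a random track that is narrow at each step with probability at most $\eta$.

This is clear for edges and products. For $e^\sharp$, let $(i,j)\in UVU$. As $U$ is idempotent on a finite set, each of its pairs factors through a point $p$ with $(p,p)\in U$. Hence there are $p,p'$ with $(i,p),(p,p),(p',p'),(p',j)\in U$ and $(p,p')\in V$.

Repeat the path for $e$ a total of $n+2$ times. The track goes to $p$ in the first copy and waits there. It crosses to $p'$ in a uniformly chosen one of the $n$ middle copies, waits at $p'$, and goes to $j$ in the last copy. It is narrow at each step with probability at most $\eta+1/n$. Pairs in $V$ are still joined, since $V$ is idempotent.

*The condition is necessary.* Say that a path from $h$ to $h'$ is *$N$-described* by $(h,U,V,h')$ if there is a set of at most $N$ steps such that:

- the end points of every track are related by $V$;
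- the end points of every track that is not narrow at any of these steps are related by $U$.

Descriptions multiply under concatenation, and the numbers $N$ add. If at least three consecutive paths are $N$-described by the same idempotent $e$, their concatenation is $2N$-described by $e^\sharp$: keep only the chosen steps of the first and last paths.

It suffices to find $N$ such that every non-empty path is $N$-described by an element of $\mathfrak S$. Indeed, for $\eta<1/N$, each random track avoids being narrow at all the chosen steps with positive probability. So $F$ is included in the domain of $U$.

Take ideals $\mathfrak S=I_0\supset I_1\supset\dots\supset I_s=\emptyset$ whose successive differences are $\mathcal J$-classes. We find numbers $N_k$ such that every path splits into blocks that are $N_k$-described by elements of $\mathfrak S$, all but possibly the last of which lie in $I_k$. We may take $N_0=1$, and the case $k=s$ is the desired statement.

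Consider the sequence of elements describing the blocks at level $k$, without the last one. Call a factor of this sequence *wild* if it is a concatenation of at least three factors having the same idempotent product $e\ne e^\sharp$.

Simon's theorem [Sim90] gives a constant $Q$, depending only on $\mathfrak S$, such that every non-empty sequence has a factorisation tree of height at most $Q$ in which each internal node is binary or has children with one common idempotent product. By induction on this tree, a factor containing no wild factor is $2^QN_k$-described by its product.

Take the shortest prefix that contains a wild factor, and write it as $xy$, with $y$ its shortest wild suffix. By minimality, neither $x$ nor any of the pieces witnessing that $y$ is wild contains a wild factor. So $xy$ is $3\cdot2^QN_k$-described by the product of $x$ with $e^\sharp$. Since $e\in I_k$ and $e^\sharp$ is strictly $\mathcal J$-below $e$, this element lies in $I_{k+1}$.

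Repeat on the rest of the sequence. The final remainder contains no wild factor, and we merge it with the last block. Thus $N_{k+1}=3\cdot2^QN_k$ works. ∎

## Appendix D. Lower bounds for Theorem 6.3

We reduce from acceptance for an alternating Turing machine with $n$ binary cells, $n$ given in unary, which is EXPTIME-complete [CKS81]. We may assume that the tape is initially blank, that all branches halt, and that each non-halting configuration has two transitions, numbered 1 and 2.

Add a new existential initial state whose transitions lead to the old initial state and to rejection. After acceptance, let the machine erase its tape and restart in the new initial state.

The automaton has clocks $x,y,z_1,\dots,z_n$. Its location stores the state of the machine and the head position. At the start of a simulated transition, $y=0$, $x=h\in(0,1)$, and $z_i\in\{0,1\}$ is the content of cell $i$. An initial edge guarded by $0<x<1$, which resets all other clocks, establishes this. A transition is simulated as follows.

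1. At $y=0$, an edge reads the scanned cell.
2. For $j=1,2$, an edge guarded by $x>j\wedge y<j$ resets $x$. In an existential state it selects transition $j$. In a universal state each guard labels two edges, one for each transition. The edge fires at time $j-h'$, where $0<h'<h$.
3. At $y=2$, a chain of edges reads the clocks $z_i\in\{2,3\}$ and resets those whose cell is to contain 1.
4. An edge guarded by $x=3-j$ resets $x$. This happens at time $3-h'$.
5. At $y=3$, a chain of edges resets every $z_i>1$, and then $y$.

The starting condition now holds again, with $h'$ in place of $h$. Only item 2 involves a choice, and it offers two windows of length $h$. Rejection leads to a sink with a single loop, guarded by $y=1$, that resets all clocks. The automaton has polynomial size.

Suppose that the machine rejects. After each restart, the universal player can force rejection within a bounded number of transitions. His choices are made by the weights, so under every family the sink is reached almost surely. In particular, almost every run is fair.

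Suppose that the machine accepts, and fix a positional winning strategy for the existential player. In item 2 of an existential state, give probability $1-h/2$ to the prescribed window and $h/2$ to the other. In a universal state, give probability $1/2$ to each window. Draw the delay uniformly within the window, and draw the initial delay uniformly in $(0,1)$.

All densities are at least $1/2$, so this family is non-degenerate. The value of $h$ at the $t$-th simulated transition has expectation $2^{-t}$. The expected number of deviations from the strategy is therefore at most $1/2$.

With probability at least $1/2$ there is no deviation, and the sink is never reached. Such a run restarts infinitely often without taking the thick edge that leads from the initial state to rejection, so it is unfair. This proves hardness of Problem 1, for reachability, and of Problem 4.

Finally, let rejection also erase the tape and restart, and let $\varphi$ say that the machine rejects only finitely often. If the machine rejects, $\varphi$ has probability 0 under every family. If it accepts, the family above deviates only finitely often almost surely, so it gives $\varphi$ probability 1, whereas the almost-surely fair family $\nu$ gives it probability 0. This proves hardness of Problems 2 and 3. ∎
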